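\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Sharp complexity of two Lagrangian subgradient methods for Lipschitz convex problems without bounds on the multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We study the dual and primal-dual subgradient methods of Dinh and Mai [arXiv:2101.01045], with fixed parameters and zero initial multipliers. Their known guarantees depend on an optimal Lagrange multiplier, and we determine the cost of removing this dependence. On $1$-Lipschitz convex problems with a solution within unit distance of the starting point, the worst-case number of iterations until some averaged iterate is an $\varepsilon$-solution is $\exp(\Theta(\varepsilon^{-2}))$ for both methods. The switching subgradient method needs only $\mathcal O(\varepsilon^{-2})$. The lower bound holds with two variables and one strictly feasible constraint. On a fixed solvable semidefinite program of singularity degree at most $d$, where $d\ge1$, the dual method has complexity $\mathcal O(\varepsilon^{-(2^{d+2}-2)})$, and this exponent is attained.
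\end{abstract}
\tableofcontents

\section{Introduction}
Let $f_0,\dots,f_m:\R^n\to\R$ be convex, $A\in\R^{l\times n}$ and $b\in\R^l$. We consider the convex optimization problem with functional constraints
\begin{equation}\label{eq:cop}
p^\star=\inf_{x\in\R^n}\{f_0(x)\,:\,f_i(x)\le0,\ i=1,\dots,m,\quad Ax=b\}.
\end{equation}
Dinh and Mai \cite{DM} compare three methods for it:
\begin{enumerate}[(a)]
\item The switching subgradient method (SG) \cite[Section 3.2.4]{Nes18} has no dual variables. Its complexity is $\mathcal O(\varepsilon^{-2})$.
\item The dual subgradient method (DSG) applies Nesterov's weighted dual averages \cite{Nes09} to the Lagrangian, following Metel and Takeda \cite{MT}. Its complexity is also $\mathcal O(\varepsilon^{-2})$.
\item The primal-dual subgradient method (PDS) extends Boyd's method \cite[Section 8]{Boyd} to a penalty of power $s\in[1,2]$. Its complexity is $\mathcal O(\varepsilon^{-2s/\delta})$, where $\delta\in(0,1)$ is a step size parameter.
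\end{enumerate}
On the basis of experiments, they recommend DSG and PDS over SG and propose to use them for semidefinite programs (SDPs).

The three guarantees are of different kinds. The one for SG involves only Lipschitz constants and the distance to a solution. The other two assume strong duality and an optimal multiplier \cite[Assumption 4.1]{DM}, and their constants grow with the norm of that multiplier. We ask how far they can be improved toward a guarantee of the first kind.

\paragraph{Contribution.}
We consider solvable problems with Lipschitz data. The methods have fixed parameters and zero initial multipliers. All our upper bounds concern weighted averages of the iterates. These are the output of DSG, and for PDS they are an addition to the method of \cite{DM}.
\begin{enumerate}
\item In Section \ref{sec:general} we show that the averages converge in error with no assumption on the dual problem. The best of the first $K$ averages has error $\mathcal O(1/\sqrt{\log K})$, with a constant that depends on the problem only through the quantities in the bound for SG.
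\item In the same section we show that this rate is exact. For every large $K$, it is attained, for a suitable choice of subgradients, on a piecewise linear problem with two variables and one constraint. This problem satisfies Slater's condition, and hence all assumptions of \cite{DM}. So DSG and PDS can be exponentially slower than SG.
\item In Section \ref{sec:poly} we let the constants depend on the problem. The complexity exponent of DSG is then $6$ on dual feasible problems, and $2^{d+2}-2$ on SDPs of singularity degree at most $d$, where $d\ge1$. For PDS these exponents are divided by $\delta$. None of them can be lowered.
\end{enumerate}

\paragraph{Earlier work.}
The closest results are those of \cite{MT,DM}, which need an optimal multiplier. Nesterov \cite[Example 4]{Nes23} discusses the loss of accuracy to be expected when none exists. Andrews, Carpentier and Taylor \cite{ACT} allow diverging multipliers in augmented Lagrangian methods, which solve a subproblem at each step. In online optimization, polynomial rates without Slater's condition are known for methods that work on a bounded domain and modify the multiplier update \cite{MJY,SV,YLL}. We know of no earlier multiplier-free rate, or exponential lower bound, for DSG or PDS.

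Our upper bounds compare the iterates with the resolvents of a monotone operator. That the flow and the resolvents have the same asymptotic velocity is classical (see Pazy \cite{Pazy} and Reich \cite{Reich}). Here we need a comparison at one finite scale, for explicit steps. The exponential lower bound uses a resisting oracle in the sense of \cite{NY}. The SDP estimate and example adapt Sturm's error bound and his chain of $2\times2$ minors \cite{Sturm}. That bound was applied to alternating projections in \cite{DLW}.

\section{Preliminaries}
All vector norms are Euclidean. Put $F=(\max\{f_i,0\})_{i=1}^m$ and
\[
r(x)=(F(x),Ax-b),\qquad \err(x)=\max\{f_0(x)-p^\star,\ \|r(x)\|\}.
\]
We call $x$ an $\varepsilon$-solution if $\err(x)\le\varepsilon$. This is the criterion of \cite{DM} up to a factor $\sqrt2$. After a translation, the starting point is the origin.

\begin{assumption}\label{ass:lip}
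The maps $f_0$ and $r$ are $M$-Lipschitz, and \eqref{eq:cop} has an optimal solution $x^\star$ with $\|x^\star\|\le R$.
\end{assumption}
Under this assumption, SG applied to the constraint $\|r(x)\|\le0$ finds an $\varepsilon$-solution in $\mathcal O(M^2R^2\varepsilon^{-2})$ iterations \cite[Section 3.2.4]{Nes18}.

For $\rho\ge0$, $s\in[1,2]$ and $z=(x,y)$ with $y\in\R^m_+\times\R^l$, let
\begin{gather*}
f(x)=f_0(x)+\rho(\|F(x)\|^s+\|Ax-b\|^s),\qquad L(x,y)=f(x)+\langle y,r(x)\rangle,\\
\mathcal G(z)=\partial_xL(x,y)\times\{-r(x)\}.
\end{gather*}
Since $L$ is convex in $x$ and affine in $y$,
\begin{equation}\label{eq:saddle}
\langle G,z-z'\rangle\ge L(x,y')-L(x',y)\qquad\text{for }G\in\mathcal G(z),\ z'=(x',y').
\end{equation}
In particular, $\mathcal G$ is monotone. Both methods have the following form.
\begin{equation}\label{alg}
\framebox{\parbox{10cm}{
\centerline{\textbf{DSG and PDS}}
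\small
Initialization: $z_0=(x_0,y_0)=0$, $S_0=0$, $W_0=0$.\\
For $k=0,1,\dots$ do:
\begin{enumerate}
\item choose any $G_k\in\mathcal G(z_k)$ and set $\alpha_k=\gamma_k/\|G_k\|$;
\item $S_{k+1}=S_k-\alpha_kG_k$ and $W_{k+1}=W_k+\alpha_k$;
\item $z_{k+1}=S_{k+1}/B_{k+1}$;
\item $(\bar x_{k+1},\bar y_{k+1})=W_{k+1}^{-1}\sum_{i\le k}\alpha_iz_i$.
\end{enumerate}}}
\end{equation}
The parameters are those of \cite{DM}:
\begin{itemize}
\item DSG has $\rho=0$, $\gamma_k=1$, $B_0=B_1=1$ and $B_{k+1}=B_k+1/B_k$ for $k\ge1$. For this method we set $\delta=1$.
\item PDS has $\rho>0$, $B_k=1$ and $\gamma_k=(k+1)^{-1+\delta/2}$, where $\delta\in(0,1)$.
\end{itemize}
A \emph{run} is a sequence generated by \eqref{alg}. If $G_k=0$, then $x_k$ is feasible and minimizes $L(\cdot,y_k)$, so it is optimal and the method stops. The upper bounds below concern runs that have not stopped.

\section{Complexity on Lipschitz problems}\label{sec:general}
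Our first theorem removes the assumption on the dual problem.

\begin{theorem}\label{th:upper}
Let Assumption \ref{ass:lip} hold. Every run of DSG or PDS satisfies $\err(\bar x_k)\to0$ and
\[
\min_{1\le k\le K}\err(\bar x_k)\le\frac{C}{\sqrt{\log K}}\qquad(K\ge2),
\]
where $C$ depends only on $M,R,\rho,s,\delta$.
\end{theorem}
The proof, in Appendix \ref{app:upper}, is based on Lemma \ref{lem:track}. Along the Tikhonov regularization path, the squared residuals and the squared changes of velocity are summable over dyadic scales. In $K$ iterations the method passes at least a multiple of $\log K$ scales. At one of them both quantities are small, and there the method is close to the path.

\begin{theorem}\label{th:lower}
Fix DSG, or PDS with given $\rho,s,\delta$. For every sufficiently large $K$ there are a problem \eqref{eq:cop} and a run on it with the following properties.
\begin{enumerate}[(i)]
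\item We have $n=2$, $m=1$, $l=0$, and $f_0,f_1$ are piecewise linear. Slater's condition holds, and so does Assumption \ref{ass:lip} with $M=R=1$.
\item For $0\le k\le K$, we have $f_1(x_k)=(320\log(K+1))^{-1/2}$.
\item For $1\le k\le K$, we have $f_1(\bar x_k)\ge c/\sqrt{\log K}$, where $c>0$ depends only on $\delta$.
\end{enumerate}
For PDS, (i) and (ii) can also be achieved for any prescribed step lengths $\gamma_k\in(0,1]$.
\end{theorem}
The construction is in Appendix \ref{app:lower}. Together, the two theorems show that for $M=R=1$ the worst-case number of iterations until some $\bar x_k$ is an $\varepsilon$-solution is
\[
\exp\big(\Theta(\varepsilon^{-2})\big).
\]
By (ii), the lower bound also applies to the best unaveraged iterate of PDS, which is the output used in \cite{DM}. There is no conflict with the theorems of \cite{DM}, because our problem, and with it the multiplier, changes with $K$.

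\section{Complexity on dual feasible problems and SDPs}\label{sec:poly}
In this section the problem is fixed, and the constants may depend on it.

We call \eqref{eq:cop} \emph{dual feasible} if $f_0+\langle y,r\rangle$ is bounded below for some $y\in\R^m_+\times\R^l$. This holds, for example, when $f_0$ is bounded below.

As in \cite[Section 7]{DM}, an SDP is problem \eqref{eq:cop} with linear $f_0$ and $f_i=\lambda_{\max}(-Q^{(i)}(\cdot))$, where each $Q^{(i)}$ is an affine map into symmetric matrices. Let $Q$ be the block diagonal matrix with blocks $Q^{(i)}$. The SDP has \emph{singularity degree at most $d$} (cf.\ \cite{Sturm}) if there are subspaces $U_0\supseteq\dots\supseteq U_d$, with $U_0$ the whole space, and symmetric matrices $Y_1,\dots,Y_d$ such that:
\begin{itemize}
\item $\langle Y_j,Q(x)\rangle=0$ whenever $Ax=b$;
\item the compression of $Y_j$ to $U_{j-1}$ is positive semidefinite with kernel $U_j$;
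\item $Q(x)$ is positive definite on $U_d$ for some feasible $x$.
\end{itemize}

\begin{theorem}\label{th:poly}
Let Assumption \ref{ass:lip} hold, and consider any run of DSG or PDS.
\begin{enumerate}[(i)]
\item If the problem is dual feasible, then $\err(\bar x_k)=\mathcal O(k^{-\delta/6})$.
\item If it is an SDP of singularity degree at most $d$, where $d\ge1$, then $\err(\bar x_k)=\mathcal O(k^{-\delta/(2^{d+2}-2)})$.
\end{enumerate}
\end{theorem}

Two families show that the exponents are sharp. For $\mu\in(0,1)$, let $\psi(t)=|t|^{1/\mu}$ if $|t|\le1$, and $\psi(t)=1+(|t|-1)/\mu$ otherwise. The first family is
\begin{equation}\label{eq:exA}
\min_{t,v}\{-t\,:\,\psi(t)+|v|\le0\}.
\end{equation}
It has a unique solution and no duality gap, since $\inf_t(y\psi(t)-t)\to0$ as $y\to\infty$. With $t_0:=0$, the second family is
\begin{equation}\label{eq:exB}
\min_{t_1,\dots,t_d,X,v}\left\{-t_d\,:\,Q_j\pm vI\succeq0,\ j=1,\dots,d\right\},\quad
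Q_j=\begin{bmatrix}t_{j-1}&t_j\\ t_j&X\end{bmatrix}.
\end{equation}
We regard its constraints as one matrix inequality of size $4d$, so that $f_1=\max_j\lambda_{\max}(-Q_j)+|v|$.

\begin{theorem}\label{th:sharp}
Run DSG or PDS on \eqref{eq:exA} or \eqref{eq:exB}, from any infeasible point and with zero initial multiplier. At each step use one subgradient of $f_1$, with $v$-component $\pm1$ (this is automatic when $v\ne0$).
\begin{enumerate}[(i)]
\item On \eqref{eq:exA}, $\err(\bar x_k)=\Theta(k^{-\delta/(6-4\mu)})$.
\item Problem \eqref{eq:exB} has singularity degree at most $d$, and on it $\err(\bar x_k)=\Theta(k^{-\delta/(2^{d+2}-2)})$.
\end{enumerate}
\end{theorem}
Since $\mu$ can be arbitrarily small, the number $6$ in Theorem \ref{th:poly} cannot be lowered. Both theorems are proved in Appendix \ref{app:poly}.

\section{Conclusion}
Table \ref{tab} collects the complexities under Assumption \ref{ass:lip}. The averages of DSG and PDS do not need an optimal multiplier to become feasible and nearly optimal. They do need information on the dual problem to have a polynomial worst-case bound, and SG does not. The lower bounds concern the unprojected methods \eqref{alg}. We make no claim about variants that project onto a bounded set or let $\rho$ grow.

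\begin{table}[ht]
\caption{\small Iterations needed for an $\varepsilon$-solution. In the last two rows the constants depend on the problem, and the exponents in the last column are sharp.}\label{tab}
\small
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Class & SG & DSG ($\delta=1$), averaged PDS\\ \hline
$M=R=1$ & $\mathcal O(\varepsilon^{-2})$ & $\exp(\Theta(\varepsilon^{-2}))$\\ \hline
Dual feasible & $\mathcal O(\varepsilon^{-2})$ & $\mathcal O(\varepsilon^{-6/\delta})$\\ \hline
SDP of degree at most $d$, $d\ge1$ & $\mathcal O(\varepsilon^{-2})$ & $\mathcal O(\varepsilon^{-(2^{d+2}-2)/\delta})$\\ \hline
\end{tabular}
\end{center}
\end{table}

\appendix
\section{Appendix}
Assumption \ref{ass:lip} is in force. The letters $c,C$ denote positive constants that may change from line to line. Before Appendix \ref{app:poly}, they depend only on $M,R,\rho,s,\delta$ unless stated otherwise.

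\subsection{Basic estimates}
Put $\tau_k=W_k/B_k$. For DSG we have $k\le B_k^2\le3k$ when $k\ge1$. Hence both methods satisfy $\gamma_k\le1\le B_k\le B_{k+1}\le2B_k$, and $B_k\le CB_i$ for $i\ge k/2$. They also satisfy
\begin{equation}\label{eq:steps}
\sum_{i<k}\frac{\gamma_i^2}{B_i}\le CB_k,\qquad
\sum_{i<k}\frac{\gamma_i}{B_{i+1}}\le Ck^{\delta/2},\qquad
\sum_{k/2\le i<k}\gamma_i\ge cB_kk^{\delta/2},
\end{equation}
the last for $k\ge2$. In particular, $\sum_{i<k}\gamma_i^2\le CB_k^2$. Since $s\le2$ and $\|r(x)\|\le M(\|x\|+R)$,
\begin{equation}\label{eq:G}
\|G_k\|\le C(1+\|z_k\|).
\end{equation}
We also use the following fact, which is immediate by induction. If nonnegative numbers satisfy $e_{k+1}\le((e_k+a_k)^2+b_k)^{1/2}+a_k'$ for all $k$, then
\begin{equation}\label{eq:rec}
e_k\le e_0+\sum_{i<k}(a_i+a_i')+\Big(\sum_{i<k}b_i\Big)^{1/2}.
\end{equation}

The first lemma is the usual estimate for dual averages \cite{Nes09}.

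\begin{lemma}\label{lem:avg}
For all $k\ge1$ and $x\in\R^n$,
\[
\|r(\bar x_k)\|\le\frac{\|y_k\|}{\tau_k},\qquad
f_0(\bar x_k)\le L(x,\bar y_k)+\frac{\|x\|^2+C}{2\tau_k}.
\]
In particular, $f_0(\bar x_k)-p^\star\le C/\tau_k$.
\end{lemma}
\begin{proof}
We have $y_k/\tau_k=W_k^{-1}\sum_{i<k}\alpha_ir(x_i)$. The first bound follows because each $F_i$ is convex and nonnegative and $Ax-b$ is affine. Since $S_0=0$ and $B_i$ is nondecreasing,
\[
\sum_{i<k}\alpha_i\langle G_i,z_i\rangle=\sum_{i<k}\frac{\|S_i\|^2-\|S_{i+1}\|^2+\gamma_i^2}{2B_i}\le CB_k-\frac{\|S_k\|^2}{2B_k}.
\]
Moreover,
\[
-\sum_{i<k}\alpha_i\langle G_i,(x,0)\rangle=\langle S_k,(x,0)\rangle\le\frac{\|S_k\|^2}{2B_k}+\frac{B_k\|x\|^2}2.
\]
By \eqref{eq:saddle}, the sum of the two left sides is at least $\sum_{i<k}\alpha_i(f(x_i)-L(x,y_i))$. Divide by $W_k$, and use $f\ge f_0$ and Jensen's inequality. For the last claim take $x=x^\star$.
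\end{proof}

For $\sigma>0$, define the Tikhonov path and its mean velocity by
\begin{equation}\label{eq:path}
\xi(\sigma)=\arg\min_x\Big\{f(x)+\frac\sigma2\|r(x)\|^2+\frac{\|x\|^2}{2\sigma}\Big\},\qquad
w(\sigma)=\Big(\frac{\xi(\sigma)}\sigma,\ r(\xi(\sigma))\Big).
\end{equation}
Since $\partial(F_i^2/2)=F_i\,\partial F_i$, the optimality condition is $-w(\sigma)\in\mathcal G(\sigma w(\sigma))$. By monotonicity,
\begin{equation}\label{eq:mono}
\langle G_k+w(\sigma),\,z_k-\sigma w(\sigma)\rangle\ge0\qquad(k\ge0,\ \sigma>0).
\end{equation}
The case $k=0$ gives $\|w(\sigma)\|\le\|G_0\|\le C$. For $w=w(\sigma)$ and $w'=w(\sigma')$, monotonicity gives
\begin{equation}\label{eq:two}
0\ge2\langle w-w',\sigma w-\sigma'w'\rangle=(\sigma+\sigma')\|w-w'\|^2-(\sigma'-\sigma)(\|w\|^2-\|w'\|^2).
\end{equation}
Thus $\|w(\cdot)\|$ is nonincreasing. Finally, \eqref{eq:saddle} with $z=\sigma w(\sigma)$ and $z'=(x^\star,0)$ gives
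\begin{equation}\label{eq:energy}
\sigma\|w(\sigma)\|^2\le p^\star-f_0(\xi(\sigma))+R\|w(\sigma)\|.
\end{equation}

\begin{lemma}\label{lem:growth}
For $k\ge1$, we have $\|z_k\|\le3\tau_k\|w(\tau_k)\|+C$. Suppose also that $\sigma\|w(\sigma)\|\le D(1+\sigma^\pi)$ for all $\sigma>0$, where $\pi\in(0,1]$. Then, with constants that also depend on $D$,
\[
\|z_k\|\le C(1+\tau_k^\pi)\quad(k\ge0),\qquad \tau_k\ge ck^{\delta/(2+2\pi)}\quad(k\ge2).
\]
In particular, $\tau_k\ge ck^{\delta/4}$ always holds for $k\ge2$.
\end{lemma}
\begin{proof}
Fix $\sigma$, and put $w=w(\sigma)$ and $e_k=\|S_k-B_k\sigma w\|$. By \eqref{eq:mono},
\[
\|S_{k+1}-B_k\sigma w\|^2\le e_k^2+2\alpha_k\|w\|e_k+\gamma_k^2\le(e_k+\alpha_k\|w\|)^2+\gamma_k^2.
\]
Replacing $B_k$ by $B_{k+1}$ changes the norm on the left by at most $(B_{k+1}-B_k)\sigma\|w\|$. So \eqref{eq:rec} gives $e_k\le(W_k+B_k\sigma)\|w\|+CB_k$, and hence $\|z_k\|\le(\tau_k+2\sigma)\|w\|+C$. Taking $\sigma=\tau_k$ proves both bounds on $\|z_k\|$.

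Let $T=k^{\delta/(2+2\pi)}$. If $\tau_i\ge T$ for some $i\in[k/2,k)$, then $\tau_k\ge\tau_iB_i/B_k\ge cT$. Otherwise \eqref{eq:G} gives $\|G_i\|\le CT^\pi$ for all these $i$, and \eqref{eq:steps} gives $\tau_k\ge ck^{\delta/2}T^{-\pi}=cT$. Since $w$ is bounded, we may always take $\pi=1$.
\end{proof}

\subsection{The logarithmic upper bound}\label{app:upper}
For $j\in\Z$, let $w_j=w(2^j)$ and $d_j=(\|w_j\|^2-\|w_{j+1}\|^2)^{1/2}$. Then $\sum_jd_j^2\le C$, and \eqref{eq:two} gives
\begin{equation}\label{eq:dyadic}
\|w_{j+1}-w_j\|\le d_j,\qquad
\langle w_{j+1}-w_j,\,2^{j+1}w_{j+1}-2^jw_j\rangle\ge-2^jd_j^2.
\end{equation}

\begin{lemma}\label{lem:sum}
We have $\sum_{j\ge1}\|r(\xi(2^j))\|^2\le C$.
\end{lemma}
\begin{proof}
Let $V(\sigma)$ be $p^\star$ minus the minimum value in \eqref{eq:path}. Testing $x^\star$ gives $V(\sigma)\ge-R^2/(2\sigma)$, and the Lipschitz bound on $f_0$ gives $V(1)\le MR+M^2/2$.

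Let $\sigma\ge1$ and $x'=\xi(2\sigma)$, so that $\|x'\|\le C\sigma$. Test the point $(x'+x^\star)/2$ in \eqref{eq:path}. By convexity of $f$ and $\|r\|$,
\begin{align*}
V(\sigma)&\ge\frac{p^\star-f(x')}2-\frac\sigma8\|r(x')\|^2-\frac{\|x'+x^\star\|^2}{8\sigma}\\
&=\frac{V(2\sigma)}2+\frac{3\sigma}8\|r(x')\|^2-\frac{\|x'+x^\star\|^2-\|x'\|^2}{8\sigma}.
\end{align*}
The last fraction is at most $C$. Therefore
\[
\frac38\|r(\xi(2\sigma))\|^2\le\frac{V(\sigma)}\sigma-\frac{V(2\sigma)}{2\sigma}+\frac C\sigma.
\]
Sum over $\sigma=1,2,4,\dots$
\end{proof}

For DSG, the sequence $\tau_k$ need not be monotone and may cross the same scale many times. For this reason, the next proof compares the method with a dyadic interpolation of the path.

\begin{lemma}\label{lem:track}
Let $T=2^J$ with $J\ge1$, and suppose that $d_j\le\eta\,2^{(J-j)/2}$ for all $j\le J$. Let $N$ be the first index with $W_{N+1}\ge TB_N$. Then
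\[
\err(\bar x_{N+1})\le\|r(\xi(T))\|+C(\eta+1/T).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: interpolation.} For $\sigma=(1+\theta)2^j\le T$ with $\theta\in[0,1]$, put
\[
\tilde w(\sigma)=(1-\theta)w_j+\theta w_{j+1},\qquad
\hat w(\sigma)=\frac{(1-\theta)w_j+2\theta w_{j+1}}{1+\theta},
\]
and $\omega(\sigma)=\eta\sqrt{2T/\sigma}$. Then $d_j\le\omega(\sigma)$. Combine \eqref{eq:mono} at $2^j$ and $2^{j+1}$ with weights $1-\theta$ and $\theta$. By \eqref{eq:dyadic}, this gives
\[
\langle G_k+\tilde w,z_k-\sigma\hat w\rangle\ge\theta(1-\theta)\langle w_{j+1}-w_j,2^{j+1}w_{j+1}-2^jw_j\rangle\ge-\sigma d_j^2.
\]
Both $\tilde w$ and $\hat w$ lie on the segment $[w_j,w_{j+1}]$, which has length at most $d_j$. Hence
\begin{equation}\label{eq:approx}
\langle G_k+\hat w(\sigma),z_k-\sigma\hat w(\sigma)\rangle\ge-\sigma\omega(\sigma)^2-\omega(\sigma)\|z_k-\sigma\hat w(\sigma)\|.
\end{equation}
The map $\hat w$ is continuous and equals $w_j+(2-2^{j+1}/\sigma)(w_{j+1}-w_j)$ on $[2^j,2^{j+1}]$. So $\|\hat w'(\sigma)\|\le2\omega(\sigma)/\sigma$, and integration gives
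\begin{equation}\label{eq:var}
\|\hat w(\sigma)-\hat w(\sigma')\|\le6\eta\sqrt T\,|\sigma^{-1/2}-\sigma'^{-1/2}|\qquad(0<\sigma,\sigma'\le T).
\end{equation}

\emph{Step 2: a recursion.} Put $W=TB_N$, and note that $W_N<W$. In Steps 2 and 3 we shorten the last weight $\alpha_N$ so that $W_{N+1}=W$. This moves $S_{N+1}$ by at most $1$ and preserves $\alpha_k\|G_k\|\le\gamma_k$. For $0\le k\le N$, let
\[
\sigma_k=W_{k+1}/B_k\in(0,T],\qquad\hat w_k=\hat w(\sigma_k),\qquad\omega_k=\omega(\sigma_k).
\]
Then $\hat w_N=w(T)$. Also $\omega_k\le\eta\sqrt{2W/W_{k+1}}$, because $B_k\le B_N$. Define
\[
P_k=S_k-W_{k+1}\hat w_k,\qquad e_{k+1}=\|S_{k+1}-W_{k+1}\hat w_k\|,\qquad e_0=0,
\]
and $E=\max_{k\le N+1}e_k$. Since $e_{k+1}=\|P_k-\alpha_kG_k\|$, we have $\|P_k\|\le E+1$. Since $P_k=B_k(z_k-\sigma_k\hat w_k)$, inequality \eqref{eq:approx} yields
\begin{align*}
e_{k+1}^2&\le\|P_k+\alpha_k\hat w_k\|^2-2\alpha_k\langle G_k+\hat w_k,P_k\rangle+\gamma_k^2\\
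&\le\big(e_k+W_k\|\hat w_k-\hat w_{k-1}\|\big)^2+2\alpha_kW_{k+1}\omega_k^2+2\alpha_k\omega_k(E+1)+\gamma_k^2.
\end{align*}
For $k=0$, the first term on the right is zero.

\emph{Step 3: summation.} The bound on $\omega_k$ and the inequality $\alpha_k/\sqrt{W_{k+1}}\le2(\sqrt{W_{k+1}}-\sqrt{W_k})$ give
\[
\sum_{k\le N}\alpha_kW_{k+1}\omega_k^2\le2\eta^2W^2,\qquad\sum_{k\le N}\alpha_k\omega_k\le3\eta W.
\]
For $k\ge1$, inserting the intermediate value $\sqrt{B_k/W_k}$ shows that
\[
W_k|\sigma_k^{-1/2}-\sigma_{k-1}^{-1/2}|\le\sqrt{B_N}\big(\sqrt{W_{k+1}}-\sqrt{W_k}\big)+\sqrt W\big(\sqrt{B_k}-\sqrt{B_{k-1}}\big).
\]
The right sides sum to at most $2\sqrt{B_NW}=2W/\sqrt T$. By \eqref{eq:var}, it follows that $\sum_kW_k\|\hat w_k-\hat w_{k-1}\|\le12\eta W$. Now \eqref{eq:rec} gives
\[
E\le12\eta W+\big(4\eta^2W^2+6\eta W(E+1)+CB_N^2\big)^{1/2},
\]
and therefore $E\le C(\eta W+B_N)$.

Restore the original $\alpha_N$. Then $W_{N+1}\ge W$, and the dual part of $S_{N+1}$ has norm at most $W\|r(\xi(T))\|+E+1$. By Lemma \ref{lem:avg},
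\[
\|r(\bar x_{N+1})\|\le\|r(\xi(T))\|+C(\eta+1/T).
\]
As $\tau_{N+1}\ge T/2$, the same lemma gives $f_0(\bar x_{N+1})-p^\star\le C/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Since $\err(\bar x_1)\le MR$, we may assume that $K$ is large. By Lemma \ref{lem:growth}, there is an integer $I\ge c\log K$ with $\tau_K\ge4^I$. Put $\eta_J^2=\sum_{j\le J}2^{j-J}d_j^2$, so that $\sum_J\eta_J^2\le C$. By this and Lemma \ref{lem:sum}, some $J\in[I,2I]$ satisfies
\[
\eta_J^2+\|r(\xi(2^J))\|^2\le C/I.
\]
Apply Lemma \ref{lem:track} with $\eta=\eta_J$. We have $N+1\le K$, because $W_K\ge2^JB_{K-1}$, and we obtain $\err(\bar x_{N+1})\le C/\sqrt I$.

It remains to prove convergence. Fix $\varepsilon>0$, and let
\[
g(x)=f_0(x)-p^\star+\varepsilon\|x-x^\star\|+\Lambda\|r(x)\|.
\]
On the unit sphere centered at $x^\star$, the compact set where $f_0\le p^\star-\varepsilon$ contains no feasible point. So $g\ge0$ on that sphere if $\Lambda$ is large. As $g$ is convex and $g(x^\star)=0$, we have $g\ge0$ outside the sphere. Inside it, $g\ge-M$. Since $w$ is bounded, \eqref{eq:energy} now gives
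\[
\sigma\|w(\sigma)\|^2\le C_\varepsilon+\varepsilon\sigma\|w(\sigma)\|,
\]
with $C_\varepsilon$ independent of $\sigma$. Hence $w(\sigma)\to0$ as $\sigma\to\infty$. By Lemmas \ref{lem:avg} and \ref{lem:growth}, $\err(\bar x_k)\le3\|w(\tau_k)\|+C/\tau_k\to0$.
\end{proof}

\subsection{The exponential lower bound}\label{app:lower}
\begin{proof}[Proof of Theorem \ref{th:lower}]
We first steer the iterates along a convex curve. We then define a constraint that has the same positive value at all of them.

Let $\kappa=1/(10\log(K+1))$ and $u=\sqrt{\kappa/32}$. Take $K$ so large that $u\le1/32$ and $16\rho u\le1$. Then $\kappa\le1/32$. Write $x=(X,t)$, and set
\[
f_0(X,t)=\tfrac12(\max\{t,0\}-X),\qquad
h(X)=\begin{cases}0,&X\le1/\kappa,\\ \kappa X\log(\kappa X)-\kappa X+1,&X\ge1/\kappa.\end{cases}
\]
The function $h$ is convex and continuously differentiable, $0\le h'\le1/10$ on $[0,K+1]$, and
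\[
H(X):=1+Xh'(X)-h(X)=\max\{1,\kappa X\}.
\]

\emph{Step 1: the trajectory.} For $k=0,\dots,K$ we feed the recursion \eqref{alg} with vectors
\begin{equation}\label{eq:Gk}
G_k=\big(-\tfrac12+p_kh'(X_k),\ g_k-p_k,\ -u\big),
\end{equation}
where $p_k=\Lambda_kc_k$ and $\Lambda_k=u\tau_k+\rho su^{s-1}$. We choose $c_k$ and $g_k$ inductively so that $x_{k+1}=(X_{k+1},h(X_{k+1}))$ and
\begin{equation}\label{eq:ind}
(-\tfrac12,g_k)\in\partial f_0(x_k),\quad\frac u{H(X_k)}\le c_k\le\frac34,\quad0\le p_k\le\frac34,\quad|g_k-p_k|\le\frac14.
\end{equation}

Suppose that this has been done for all $i<k$. We always have $X_i\le i/B_i\le i$. So the first component of each $G_i$ lies in $[-\frac12,-\frac14]$, and
\begin{equation}\label{eq:speed}
\tfrac14\le\|G_i\|\le1\quad(i<k),\qquad\tau_k/4\le X_k\le\tau_k/2.
\end{equation}
Consequently,
\begin{equation}\label{eq:key}
u\Lambda_k\le4u^2X_k+2\rho u\le(\kappa X_k+1)/8\le H(X_k)/4.
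\end{equation}
Put $q=B_k/B_{k+1}$ and $\ell=\gamma_k/B_{k+1}\le1$. The next iterate is $z_{k+1}=qz_k-\ell G_k/\|G_k\|$. We have $(1-q)X_k\le\ell$: either $q=1$, or the method is DSG, $1-q=\ell/B_k$ and $X_k\le k/B_k\le B_k$.

If $X_k\le1/\kappa-1$, take $c_k=u$ and $g_k=p_k$. Here $H(X_k)=1$ and $x_k=(X_k,0)$, so \eqref{eq:key} gives $p_k\le\frac14$, and \eqref{eq:ind} holds. The next point has $t=0$ and $X_{k+1}\le1/\kappa$, so it lies on the graph of $h$.

If $X_k>1/\kappa-1$, take $g_k=\frac12$ and let $p_k$ vary in $[\frac14,\frac34]$. The height of $qx_k$ above the graph is $qh(X_k)-h(qX_k)$. It is nonnegative by convexity, and at most $(1-q)X_k/10\le\ell/10$. Put $\ell'=\ell/\|G_k\|\ge\ell$. From $qx_k$, the step moves to the right by at most $\ell'/2$ and upward by $\ell'(p_k-\frac12)$. Thus the height of $x_{k+1}$ above the graph is
\[
\text{at most }\frac\ell{10}-\frac{\ell'}4<0\ \text{ if }p_k=\frac14,\qquad
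\text{at least }\frac{\ell'}4-\frac{\ell'}{20}>0\ \text{ if }p_k=\frac34.
\]
By continuity it is zero for some $p_k$. Fix this value and set $c_k=p_k/\Lambda_k$. Then $c_k\ge u/H(X_k)$ by \eqref{eq:key}. Also $c_k\le\frac34$, because
\[
\Lambda_k\ge2uX_k\ge u/\kappa=1/(32u)\ge1.
\]
This completes the induction.

\emph{Step 2: the constraint.} Let $n_k(X,t)=h(X_k)+h'(X_k)(X-X_k)-t$. Define $f_1$ as the maximum of the affine functions
\[
u+c_kn_k\quad\text{and}\quad u+\frac{u\,n_k}{H(X_k)}\quad(0\le k\le K),\qquad\frac{u(1+X-t)}{K+1}.
\]
All of them are $1$-Lipschitz, and so is $f_0$.

Each $n_k$ is nonpositive on the graph of $h$ and vanishes at $x_k$. The last affine function is at most $u$ at $x_0,\dots,x_K$. Hence, for $k\le K$,
\[
f_1(x_k)=u,\qquad c_k(h'(X_k),-1)\in\partial f_1(x_k).
\]
Since $y_k=u\tau_k$, the vector \eqref{eq:Gk} belongs to $\mathcal G(z_k)$. So the trajectory is a run of the method, and (ii) holds.

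We have $n_k(0,1)=-H(X_k)$. By \eqref{eq:ind}, the point $x^\star=(0,1)$ is feasible and $f_1(0,2)<0$. Every feasible point has $t\ge1+X$, and therefore $f_0\ge\frac12=f_0(x^\star)$. This proves (i). For PDS, we have so far used no property of the step lengths other than $\gamma_k\in(0,1]$.

\emph{Step 3: the averages.} We have $\bar x_1=x_0$, so let $2\le k\le K$. Choose $j<k$ with $X_j$ largest. The affine function $\phi=u+un_j/H(X_j)$ satisfies $\phi\le f_1$. Along the graph of $h$ it is a concave function of $X$, positive at $0$ and equal to $u$ at $X_j$. Hence $\phi(x_i)\ge uX_i/X_j$ for $i<k$, and
\[
f_1(\bar x_k)\ge\phi(\bar x_k)\ge\frac u{W_k}\sum_{i<k}\alpha_i\frac{X_i}{X_j}.
\]
By \eqref{eq:speed} and \eqref{eq:steps}, we have $\gamma_i\le\alpha_i\le4\gamma_i$ and $ci^{\delta/2}\le X_i\le Ci^{\delta/2}$, with constants that depend only on $\delta$. The indices $i\ge k/2$ therefore carry a fixed fraction of $W_k$ and satisfy $X_i\ge cX_j$. This proves (iii).
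\end{proof}

\subsection{Polynomial rates}\label{app:poly}
Constants may now depend on the problem. Let $\mu,\nu\in[0,1)$ with $\mu+\nu\le1$. With the convention $0^0=1$, consider the condition
\begin{equation}\label{eq:H}
p^\star-f_0(x)\le C\big(\|r(x)\|+\|r(x)\|^\mu(1+\|x\|)^\nu\big)\qquad(x\in\R^n).
\end{equation}
Put
\[
\pi=\frac{1-\mu}{2-\mu-\nu}\in(0,1),\qquad\chi=\frac{2+2\pi}{1-\pi}=\frac{2(3-2\mu-\nu)}{1-\nu}.
\]

\begin{lemma}\label{lem:polyup}
If \eqref{eq:H} holds, then Lemma \ref{lem:growth} applies with this $\pi$, and $\err(\bar x_k)=\mathcal O(k^{-\delta/\chi})$.
\end{lemma}
\begin{proof}
Let $\zeta=\sigma\|w(\sigma)\|$, so that $\|\xi(\sigma)\|\le\zeta$ and $\|r(\xi(\sigma))\|\le\zeta/\sigma$. If $\zeta\ge1$, then \eqref{eq:energy} and \eqref{eq:H} give $\zeta^2\le C(\zeta+\zeta^{\mu+\nu}\sigma^{1-\mu})$. So $\zeta\le C(1+\sigma^\pi)$ in all cases. Lemmas \ref{lem:avg} and \ref{lem:growth} yield $\err(\bar x_k)\le C(1+\tau_k^\pi)/\tau_k\le Ck^{-\delta/\chi}$ for $k\ge2$.
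\end{proof}

The next lemma is Sturm's argument \cite{Sturm}, with the dependence on $\|x\|$ made explicit.

\begin{lemma}\label{lem:sdp}
A solvable SDP of singularity degree at most $d$, where $d\ge1$, satisfies \eqref{eq:H} with $\mu=2^{-d}$ and $\nu=1-\mu$.
\end{lemma}
\begin{proof}
Put $u=\|r(x)\|$ and $\varrho=1+\|x\|$, so that $u\le C\varrho$. The projection $x'$ of $x$ onto $\{Ax=b\}$ satisfies $\|x'-x\|\le Cu$. For a suitable constant $C_0$, the matrix $Z=Q(x')+C_0uI$ is positive semidefinite and has norm at most $C\varrho$.

Let $\Pi_j$ be the orthogonal projector onto $U_j$, and $e_j=\|Q(x')-\Pi_jZ\Pi_j\|$. Then $e_0\le Cu$ and $e_j\le C\varrho$. From $\langle Y_j,Q(x')\rangle=0$ we get $\langle Y_j,\Pi_{j-1}Z\Pi_{j-1}\rangle\le Ce_{j-1}$. So the diagonal block of $Z$ on $U_{j-1}\cap U_j^\perp$ has norm at most $Ce_{j-1}$. As $Z\succeq0$, the block that couples this subspace with $U_j$ has norm at most $C\sqrt{e_{j-1}\varrho}$. Thus $e_j\le C\sqrt{e_{j-1}\varrho}$, and $e_d\le Cu^\mu\varrho^{1-\mu}$.

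Let $\mathcal F$ be the cone of positive semidefinite matrices with range in $U_d$. The case $u=0$ shows that $Q$ maps every feasible point into $\mathcal F$, and by definition it maps one of them into the relative interior of $\mathcal F$. A convex program with finite value, affine constraints and a feasible point in the relative interior of its domain has a Lagrange multiplier \cite[Theorem 28.2]{Roc}. So there is a matrix $Y$, independent of $x$, with
\[
p^\star\le f_0(x')+\langle Y,Z'-Q(x')\rangle\qquad\text{for all }Z'\in\mathcal F.
\]
Taking $Z'=\Pi_dZ\Pi_d$ gives $p^\star-f_0(x)\le C(u+e_d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
Dual feasibility implies \eqref{eq:H} with $\mu=\nu=0$, for which $\chi=6$. The exponents of Lemma \ref{lem:sdp} give $\chi=2^{d+2}-2$. Apply Lemma \ref{lem:polyup}.
\end{proof}

\begin{lemma}\label{lem:polylow}
Let $m=1$ and $l=0$, and let \eqref{eq:H} hold with $\mu>0$. Suppose that for all $0<u\le1\le\varrho$ there is $x$ with
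\begin{equation}\label{eq:rev}
F(x)\le u,\qquad\|x\|\le C\varrho,\qquad p^\star-f_0(x)\ge u^\mu\varrho^\nu.
\end{equation}
If a run has $F(x_0)>0$ and $\|G_k\|\ge y_k$ for all $k$, then there is $c>0$ such that $F(\bar x_k)\ge ck^{-\delta/\chi}$ for all large $k$.
\end{lemma}
\begin{proof}
The sequence $B_ky_k$ is nondecreasing, and it is positive for $k\ge1$. So the run never stops.

\emph{Step 1.} Fix $a\in(0,1]$. We claim that, for all large $T$,
\begin{equation}\label{eq:claim}
\max_{i\le k}\tau_i\le T\ \text{ and }\ \tau_k\ge aT\quad\Longrightarrow\quad F(\bar x_k)\ge c_aT^{\pi-1}.
\end{equation}
By Lemma \ref{lem:polyup}, both $\|\bar x_k\|$ and $\bar y_k$ are at most $CT^\pi$. For $\theta\in(0,1)$ and $T^\pi\ge1/\theta$, take $x$ from \eqref{eq:rev} with $u=\theta^2T^{\pi-1}$ and $\varrho=\theta T^\pi$. Then $L(x,\bar y_k)\le f_0(x)+(\rho+\bar y_k)u$. Since $\mu(\pi-1)+\nu\pi=2\pi-1$, Lemma \ref{lem:avg} gives
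\[
p^\star-f_0(\bar x_k)\ge(\theta^{2\mu+\nu}-C_a\theta^2)\,T^{2\pi-1}.
\]
As $2\mu+\nu<2$, we can fix $\theta$ so that the bracket is positive. Then \eqref{eq:H} gives
\[
F(\bar x_k)+F(\bar x_k)^\mu T^{\nu\pi}\ge c_aT^{2\pi-1}.
\]
One of the two terms is at least half of the right side, and in either case \eqref{eq:claim} follows.

\emph{Step 2.} For $k\ge1$,
\[
\tau_{k+1}-\tau_k\le\frac{\alpha_k}{B_{k+1}}\le\frac{\gamma_k}{B_{k+1}y_k}\le\frac1{B_1y_1}.
\]
So all increments of $\tau_k$ are bounded above by a constant. Let $K$ be large, and let $T=\max_{i\le K}\tau_i$ be attained at $K'$. By Lemma \ref{lem:growth}, $T$ is large. Let $j<K'$ be the last index with $\tau_j<T/2$. For $j<k<K'$, Lemma \ref{lem:avg} and \eqref{eq:claim} with $a=\frac12$ give $y_k\ge\tau_kF(\bar x_k)\ge cT^\pi$. Summing the increments from $j$ to $K'$ and using \eqref{eq:steps}, we obtain
\[
T/2\le C+CT^{-\pi}K^{\delta/2}.
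\]
Hence $T\le CK^{\delta/(2+2\pi)}$. By Lemma \ref{lem:growth}, $\tau_K\ge aT$ with $a>0$ independent of $K$. A second use of \eqref{eq:claim} gives $F(\bar x_K)\ge cT^{\pi-1}\ge cK^{-\delta/\chi}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Conditions \eqref{eq:H} and \eqref{eq:rev} are preserved by translations, up to the constant $C$. So we may check them in the given coordinates. Both problems have Lipschitz data and satisfy $f_1\ge|v|$. For \eqref{eq:exB}, this holds because $Q_1$ has a zero diagonal entry. Thus $F=f_1$. As $f_0$ does not depend on $v$, the $v$-component of $G_k$ has absolute value at least $y_k$. In both problems $p^\star=0$, and the origin is optimal.

For \eqref{eq:exA}, we have $t\le F+F^\mu$, and the point $(u^\mu,0)$ satisfies \eqref{eq:rev} with $\nu=0$. Lemmas \ref{lem:polyup} and \ref{lem:polylow} apply with $\chi=6-4\mu$.

For \eqref{eq:exB}, let $U_j$ be the subspace on which the first coordinates of the blocks $Q_i\pm vI$, $i\le j$, vanish. Let $Y_j$ have the entry $1$ in the top left corners of the two blocks $Q_j\pm vI$. For $j\ge2$, let it also have the entry $-1$ in the two off-diagonal positions of the block $Q_{j-1}+vI$. Its other entries are zero. Then $\langle Y_j,Q\rangle=0$ identically, and the compression of $Y_j$ to $U_{j-1}$ is positive semidefinite with kernel $U_j$. At the feasible point $t_1=\dots=t_d=v=0$, $X=1$, the matrix $Q$ is positive definite on $U_d$. So the singularity degree is at most $d$, and Lemma \ref{lem:sdp} gives \eqref{eq:H} with $\mu=2^{-d}$ and $\nu=1-\mu$.

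Finally, take $v=0$, $X=\varrho$ and $t_j=u^{2^{-j}}\varrho^{1-2^{-j}}$ for $j\ge1$. Then $t_1^2=uX$, and $t_j^2=t_{j-1}X$ for $j\ge2$. Hence $Q_j+uI\succeq0$ for all $j$, which gives \eqref{eq:rev}. Lemmas \ref{lem:polyup} and \ref{lem:polylow} apply with $\chi=2^{d+2}-2$.
\end{proof}

\end{document}
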